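\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Cov}{\textnormal{Cov}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\ub}{\mathbf{u}}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Variance Reduction in Coupled Token Generation \\ via Nested Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models answer by sampling, so the measured gap between two of them on a benchmark is noisy.
Corvelo Benz et al.\ proposed to feed both models the same noise. Their main guarantee is that, for single-token answers and the Gumbel-Max sampler, this strictly lowers the variance of the gap whenever the two models are close enough.
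In this work, we give a short proof that uses no formula for the Gumbel distribution and does not need the models to be close.
We undo the coupling one vocabulary entry at a time, and observe that each step turns a probability $\min\{x,y\}$ into $xy$.
The same argument allows several correct answers, and it shows that coupling produces more ties in pairwise comparisons.
For real-valued scores, we show that closeness cannot be dropped, and we recover the guarantee by a limit argument. This is a second, even shorter proof of the original statement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When two large language models (LLMs) score differently on a question, the cause may lie in the models or in the random numbers their samplers drew.
Corvelo Benz et al.~\cite{benz} address this with \emph{coupled generation}, in which the models under comparison read the same random numbers.
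Coupling leaves the expected difference in scores unchanged, so it saves samples exactly when it lowers the variance of that difference.
Their central result~\cite[Proposition 3]{benz} says that it does, in a single-token setting, if the second model lies in a small enough neighborhood of the first.
Its proof rests on a covariance identity, upper and lower perturbation bounds on the events that each model is correct, a reduction to logistic variables, and a continuity argument.

A small example suggests a more direct route.
Suppose that two models each read one random number and are correct when it exceeds a threshold of their own, which happens with probabilities $x$ and $y$.
If they read the same number, one success event contains the other, and both are correct with probability $\min\{x,y\}$.
If they read independent numbers, this probability drops to $xy$.
How far apart the thresholds are is irrelevant.

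\xhdr{Our contributions}
We show that the general case is this example, repeated once for each entry of the vocabulary.
The Gumbel-Max sampler attaches one random number to each token.
Raising that number can only help a model if the token is correct, and can only hurt it otherwise, \emph{whatever the model is}.
So, with all other numbers held fixed, the two success events are nested.
This proves the result of Corvelo Benz et al.\ for every pair of models with full support (Proposition~\ref{prop:main}), and it also removes the closeness assumption from their result on ties (Proposition~\ref{prop:ties}).
They remark that their results extend to bounded real-valued scores. We prove this extension by a separate limit argument (Proposition~\ref{prop:real}), which needs the models to be close, as an example shows it must.
All proofs are self-contained.

\xhdr{Related work}
The only earlier proof of the result that we know of is the one in~\cite{benz}; Appendix~\ref{app:original} points out two steps in it that need correction.
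We borrow two ideas from that paper. It compares $\min\{x,y\}$ with $xy$ when there are only two possible answers, and it treats close models as perturbations of identical ones.

Our techniques are classical.
Monotonicity and continuity are the standard grounds for using common random numbers in simulation~\cite{glasserman}.
Once the monotonicity above is noticed, the non-strict form of our key inequality is an instance of the correlation inequality of Harris~\cite{harris} and Lehmann~\cite{lehmann}, and our replacement argument is a form of its usual coordinate-by-coordinate proof.
Sun et al.~\cite{sun} recently invoked that inequality for agentic systems with shared samples, taking monotonicity as a hypothesis.
What we add is that Gumbel-Max sampling supplies the monotonicity for free, and that the inequality is strict.
Other recent work on shared Gumbel noise expresses the gain through a covariance whose sign is left open~\cite{li}, or bounds the disagreement between close distributions~\cite{surio}.

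Finally, the probability that two coupled Gumbel-Max samples from $p$ and $q$ both equal $c$ is known to be $1/\sum_t\max\{p_t/p_c,\,q_t/q_c\}$~\cite{moulton,lorberbom,daliri}.
Bounding each maximum with $t\neq c$ by a sum gives another route to Proposition~\ref{prop:main} when $c$ is the only correct token, although we have not seen the formula used for this purpose.
That route needs a computation specific to the Gumbel law. Ours needs none, and it applies to any set of correct tokens.

\section{A Model of Coupled Token Generation}
\label{sec:model}

We use the single-token setting of~\cite{benz}.
Let $V$ be a finite vocabulary with $|V|\geq 2$.
An LLM $m$ maps a prompt $s_q$ to a distribution $f_D(s_q,m)$ over $V$. We say that $m$ has \emph{full support} if all of these probabilities are positive.
Given a noise vector $\ub=(u_t)_{t\in V}$, the Gumbel-Max sampler~\cite{oberst} returns the response
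\begin{equation}\label{eq:sampler}
    T_m(\ub,s_q)=\argmax_{t\in V}\,\bigl\{\log [f_D(s_q,m)]_t+u_t\bigr\},
\end{equation}
where ties are broken in a fixed order.
The score $R_m(\ub,s_q)$ is a bounded function of the prompt and the response, and this function is the same for all LLMs.
The distance between two LLMs is $d(m,m')=\sup_{s_q}\lVert f_D(s_q,m)-f_D(s_q,m')\rVert_\infty$.

Let $S_q$ be a random prompt and let $\Ub,\Ub'$ be vectors of i.i.d.\ standard Gumbel variables, with $S_q$, $\Ub$ and $\Ub'$ independent.
Under \emph{coupled} generation, both $m$ and $m'$ read $\Ub$.
Under \emph{independent} generation, $m$ reads $\Ub$ and $m'$ reads $\Ub'$.
The only property of the Gumbel law used in our proofs is that it has a positive density on the real line.

\section{Variance reduction on benchmark datasets}
\label{sec:benchmarks}

In this section, we ask when coupling gives a more precise estimate of the expected difference in scores, that is, when
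\begin{equation}\label{eq:goal}
    \Var[R_m(\Ub,S_q)-R_{m'}(\Ub',S_q)]>\Var[R_m(\Ub,S_q)-R_{m'}(\Ub,S_q)].
\end{equation}
We start with binary scores. Each prompt has a set $\textsc{c}(s_q)\subseteq V$ of correct tokens, and $R_m(\ub,s_q)=\mathbf{1}\{T_m(\ub,s_q)\in\textsc{c}(s_q)\}$.
The result we set out to prove is the following.

\begin{theorem*}[{Corvelo Benz et al.~\cite[Proposition 3]{benz}}]
Suppose that every prompt has exactly one correct token, and let $m$ have full support.
There is an $\varepsilon(m)>0$ such that Eq.~\ref{eq:goal} holds for every $m'$ with full support and $d(m,m')<\varepsilon(m)$.
\end{theorem*}

Our first proposition contains this theorem, with any value of $\varepsilon(m)$ (all proofs are in Appendix~\ref{app:proofs}):

\begin{proposition}\label{prop:main}
Let $m$ and $m'$ have full support. For every prompt $s_q$ and every set $C$ with $\emptyset\neq C\subsetneq V$,
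\begin{equation}\label{eq:key}
    P[T_m(\Ub,s_q)\in C,\ T_{m'}(\Ub,s_q)\in C]>P[T_m(\Ub,s_q)\in C,\ T_{m'}(\Ub',s_q)\in C].
\end{equation}
Consequently, Eq.~\ref{eq:goal} holds for binary scores whenever every prompt has a correct token and an incorrect token.
\end{proposition}

Thus, closeness may affect how much is gained by coupling, but not whether there is a gain.

The situation changes with more than two score values.
Consider one prompt and three tokens with scores $1$, $0$ and $-1$, and let $m$ and $m'$ have distributions $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$.
Raising the noise of the middle token now hurts $m$ and helps $m'$.
The variance is $\frac23$ under coupled generation and $\frac12$ under independent generation, and the reversal persists for nearby models with full support (Appendix~\ref{app:example}).
For models that are close to each other, however, the guarantee survives:

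\begin{proposition}\label{prop:real}
Consider bounded real-valued scores such that, with positive probability over the prompt, the tokens do not all have the same score. Let $m$ have full support.
There is an $\varepsilon(m)>0$ such that Eq.~\ref{eq:goal} holds for every $m'$ with $d(m,m')<\varepsilon(m)$.
\end{proposition}

The condition on the scores is necessary, since otherwise both variances are zero.
Proposition~\ref{prop:real} also contains the theorem, and its proof does not use Proposition~\ref{prop:main}.

\section{Ties in pairwise comparisons}
\label{sec:pairwise}

In this section, the score measures how much a user likes a response, and the LLM with the higher score wins the comparison.
According to~\cite[Proposition 5]{benz}, coupling makes ties between close models more frequent.
Eq.~\ref{eq:key} gives this without closeness:

\begin{proposition}\label{prop:ties}
Let $m$ and $m'$ have full support, and let $s_q$ be a prompt for which the tokens do not all have the same score. Then,
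\begin{equation*}
    P[R_m(\Ub,s_q)=R_{m'}(\Ub,s_q)]>P[R_m(\Ub,s_q)=R_{m'}(\Ub',s_q)].
\end{equation*}
\end{proposition}

The condition on the scores is tacit in~\cite{benz}; without it, both sides equal one.
It follows that, on such a prompt, at least one of the two win-rates is strictly lower under coupled generation.

\section{Discussion and Limitations}
\label{sec:discussion}

\xhdr{Other samplers}
For prompts with two possible answers, \cite[Propositions 2 and 4]{benz} allow any counterfactually stable sampler.
There, stability says directly that the two success events are nested, so one comparison of $\min\{x,y\}$ with $xy$ suffices.
That is how those results are proved in~\cite{benz}, and we have nothing to simplify in it.

\xhdr{Longer responses}
Suppose that responses are generated token by token, with a fresh noise vector at each position and next-token distributions of full support.
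If each prompt has a single correct response, Eq.~\ref{eq:goal} still holds. Indeed, under either scheme, the probability that both models produce that response is a product over its positions, and Eq.~\ref{eq:key} compares the factors.
With several correct responses, coupling can hurt.
Let $m$ start with token $a$ and $m'$ with token $b$, let both continue with $0$ or $1$ with equal probabilities, and let $a0$ and $b1$ be correct.
Under coupling, exactly one model is correct, so the variance is $1$ rather than $\frac12$.

\xhdr{Size of the gain}
Like the original theorem, our results give the sign of the effect and not its size.
For measurements on real LLMs, we refer to the experiments in~\cite{benz}.

\section{Conclusions}
\label{sec:conclusions}

For single-token answers that are either right or wrong, coupling reduces variance because each noise value pushes all models in the same direction.
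This observation yields a short proof of the guarantee of Corvelo Benz et al.\ and removes its closeness assumption.

\appendix

\section{PROOFS}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}

Fix $s_q$ and $C$, and say that a model \emph{succeeds} if its response lies in $C$.
We go from coupled to independent generation in $|V|$ steps, one for each token.
In the step for token $t$, the model $m'$ switches from reading $U_t$ to reading $U'_t$. The model $m$ reads $\Ub$ throughout.

\emph{No step increases the probability that both models succeed.}
In the step for $t$, condition on all noise values other than $U_t$ and $U'_t$.
Let $A$ and $B$ be the sets of values of the noise of $t$ for which $m$ and $m'$, respectively, succeed, and let $x$ and $y$ be their probabilities.
By Eq.~\ref{eq:sampler}, raising the noise of $t$ either leaves a response unchanged or changes it to $t$.
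So $A$ and $B$ are both upward closed if $t\in C$, and both downward closed if $t\notin C$.
In either case, one contains the other, and hence
\begin{equation}\label{eq:step}
    P[U_t\in A,\ U_t\in B]=\min\{x,y\}\ \geq\ xy=P[U_t\in A,\ U'_t\in B].
\end{equation}
Averaging over the conditioned values proves the claim.

\emph{The first step decreases it, if we start with some $t\in C$.}
Pick $w\notin C$. With positive probability, $U_w$ is so large that $w$ beats all tokens outside $\{t,w\}$ in both models.
Then each model succeeds exactly when $t$ beats $w$, so $A$ and $B$ are half-lines with finite endpoints.
Thus $0<x,y<1$, and Eq.~\ref{eq:step} is strict. This proves Eq.~\ref{eq:key}.

Finally, write $X=R_m(\Ub,S_q)$, $Y=R_{m'}(\Ub,S_q)$ and $Y'=R_{m'}(\Ub',S_q)$.
Since $Y$ and $Y'$ have the same distribution, expanding the squares gives
\begin{equation}\label{eq:identity}
    \Var[X-Y']-\Var[X-Y]=2\bigl(\EE[XY]-\EE[XY']\bigr).
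\end{equation}
For binary scores, Eq.~\ref{eq:key} with $C=\textsc{c}(s_q)$, averaged over the prompt, says that $\EE[XY]>\EE[XY']$. \qed

\subsection{Proof of Proposition~\ref{prop:real}}
\label{app:real}

If no $\varepsilon(m)$ works, there are LLMs $m_n$ with $d(m,m_n)\to0$ such that Eq.~\ref{eq:goal} fails for each $m'=m_n$.
Almost surely, the maximizer in Eq.~\ref{eq:sampler} for $m$ is unique, both under $\Ub$ and under $\Ub'$, and so $m_n$ gives the same two responses as $m$ for all large $n$.
By bounded convergence, the right-hand side of Eq.~\ref{eq:goal} tends to $0$, and the left-hand side tends to
\begin{equation*}
    \Var[R_m(\Ub,S_q)-R_m(\Ub',S_q)].
\end{equation*}
This difference has mean zero, and it is nonzero with positive probability, because $m$ returns every token with positive probability and the scores are not all equal.
Its variance is therefore positive, so Eq.~\ref{eq:goal} holds for large $n$, a contradiction. \qed

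\subsection{Proof of Proposition~\ref{prop:ties}}

Partition $V$ into classes of tokens with equal score. By assumption, each class is a nonempty proper subset of $V$.
A tie occurs exactly when both responses lie in the same class, so it suffices to sum Eq.~\ref{eq:key} over the classes. \qed

\subsection{Calculation of the variances in the example of Section~\ref{sec:benchmarks}}
\label{app:example}

Under coupled generation, the difference in scores is $\mathbf{1}\{U_1>U_2\}+\mathbf{1}\{U_3>U_2\}$.
By symmetry, this is uniform on $\{0,1,2\}$, so its variance is $\frac23$.
Under independent generation, the difference is a sum of two independent fair bits, with variance $\frac12$.
If we mix both distributions with the uniform distribution and let its weight tend to zero, the responses are almost surely eventually the original ones, as in Appendix~\ref{app:real}.
The variances then converge to $\frac23$ and $\frac12$, which gives an example with full support.

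\section{REMARKS ON THE ORIGINAL PROOF}
\label{app:original}

Two steps of the argument in~\cite{benz} need correction. Neither is used above, and the theorem stands.

First, \cite[Proposition 1]{benz} equates the left-hand side of Eq.~\ref{eq:identity} with $2\,\Cov[X,Y]$.
This is correct for a fixed prompt. For a random prompt, $X$ and $Y'$ are in general dependent through $S_q$, and the correct expression is $2\,\EE[\Cov[X,Y\mid S_q]]$.
For instance, two copies of a deterministic model that is correct on half of the prompts have both variances equal to zero, while $\Cov[X,Y]=\frac14$.

Second, the proof of~\cite[Proposition 3]{benz} factorizes probabilities over the differences $U_1-U_k$, which are dependent because they share $U_1$.
With three equally likely tokens, the first is returned with probability $\frac13$, whereas the product gives $\frac14$.

\end{document}
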